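# Limits of successive DC decomposition for noisy piecewise-linear fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much DCA (DC Algorithm) can gain from a better DC (Difference of Convex functions) decomposition in least-squares fitting by a difference of two max-affine functions. The data come from a nondegenerate model of this form, with a regular design and noise of level $\sigma\ge1$. The iterates start near the true parameter, but outside the range of statistical error. We prove that order $\sigma$ iterations are needed to halve the misplacement of a boundary between two pieces, when it is comparable to the initial error. This holds even if the decomposition is chosen anew and arbitrarily at each iteration, and the order is tight. At suitable noise levels, the bound is of order $\sqrt m$ for $m$ random data points and of order $m$ for an explicit dataset, whereas a majorization-minimization scheme with convex majorants needs a bounded number of iterations.

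For fixed $\sigma$, we also describe the points reachable in one exact DCA iteration over all decompositions. In the local large-sample limit they fill an ellipsoid, and the scheme $\mathrm{DCA}^k$ of Ho, Le Thi and Pham Dinh moves to its center. In this limit, no exact iteration lowers the objective by more than twice as much as $\mathrm{DCA}^k$, and no constant below two works for all noise levels.

*Keywords:* DC programming, DCA, Successive DC decomposition, Piecewise-linear fitting, Lower bounds, Majorization-minimization

## 1. Introduction

Fitting a continuous piecewise-linear function to noisy observations is a basic task in regression and in optimization modeling. Every such function is a difference of two maxima of affine functions, so the task lends itself to DC programming.

Let us state the problem. Write $\tilde x=(x,1)$ for $x\in\mathbb R^p$. Let $\alpha=(\alpha_1,\dots,\alpha_{K+M})\in\mathbb R^n$, with blocks $\alpha_j=(a_j,b_j)\in\mathbb R^p\times\mathbb R$, and put

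$$g(x,\alpha)=\max_{j\le K}\langle\tilde x,\alpha_j\rangle,\qquad h(x,\alpha)=\max_{j>K}\langle\tilde x,\alpha_j\rangle,\qquad f=g-h.$$

Given $m$ data points $(x_i,y_i)$, one solves

$$\min\Big\{F(\alpha):=\frac1m\sum_{i=1}^m p_i(\alpha)^2:\alpha\in\mathbb R^n\Big\},\qquad p_i(\alpha):=f(x_i,\alpha)-y_i.\tag{1}$$

Ho, Le Thi and Pham Dinh [1] treat (1) by DCA, which writes $F=G-H$ with $G,H$ convex and minimizes the majorant obtained by linearizing $H$. Following an idea in [2], their scheme $\mathrm{DCA}^k$ changes the decomposition at every iteration to tighten this majorant. They prove descent and, for bounded sequences, criticality of limit points. In their experiments, $\mathrm{DCA}^k$ is several times faster than DCA with a fixed decomposition. We ask how much remains to be gained in this way.

Undominated decompositions have been studied for quadratics [3] and polynomials [4], and Niu [5] interprets a smooth decomposition as a choice of metric. Tight worst-case rates for DCA appear in [6, 7, 8], and [7] also uses them to tune the decomposition. The lower bounds in these works concern a prescribed pair $(G,H)$. They do not exclude that another decomposition of the same function, or a sequence of them, does much better.

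The obstruction we find comes from the noise. When a boundary between two pieces passes over a data point, $F$ has a kink, which is convex or concave according to the sign of the residual. The two kinds nearly cancel in $F$. But $H$ must contain all the concave kinks, and there they add up.

*Contributions:* We consider data generated by a nondegenerate model with noise level $\sigma\ge1$, under assumptions (A1)–(A3) below. All results are local around the true parameter, and unspecified constants depend on the model.

- Every scheme with successive DC decomposition, exact or inexact, needs $\Omega(\sigma)$ iterations to halve a boundary misplacement comparable to the initial error (Theorem 1).
- $\mathrm{DCA}^k$ reduces the error by a fixed factor in $O(\sigma)$ iterations, down to the statistical accuracy. A majorization-minimization (MM) scheme with convex majorants does so in $O(1)$ iterations (Theorem 2). The gap can be of order $\sqrt m$ on random data and of order $m$ on deterministic data (Corollary 1).
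- For fixed $\sigma$, in the local large-sample limit, the best decomposition improves one exact iteration of $\mathrm{DCA}^k$ by a factor of at most two. This constant is sharp as $\sigma$ grows (Theorem 3).

Section 2 derives a condition obeyed by all decompositions. Section 3 proves the three theorems, and Section 4 applies them to two families of datasets. Section 5 contains closing remarks.

## 2. DC steps for the fitting problem

Throughout, $[z]_\pm=\max\{\pm z,0\}$ and $|\cdot|$ is the Euclidean norm. A *pair* $\{j,l\}$ consists of two distinct indices, both at most $K$ or both greater than $K$. A piece is *active* at $(x,\alpha)$ if it attains its maximum.

### 2.1. DCA with arbitrary successive DC decomposition

**General scheme**

**Initialization:** take $\alpha^0\in\mathbb R^n$ and $k=0$.

**repeat**

1. Choose convex $G^k,H^k:\mathbb R^n\to\mathbb R$ with $F=G^k-H^k$, and $\beta^k\in\partial H^k(\alpha^k)$.
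2. Put $F^k=G^k-H^k(\alpha^k)-\langle\beta^k,\cdot-\alpha^k\rangle$, and choose $\alpha^{k+1}$ with $F^k(\alpha^{k+1})\le F(\alpha^k)$.
3. Increase $k$ by one.

**until** termination.

We call any possible move $\alpha^k\to\alpha^{k+1}$ a *DC step*. It is *exact* if $\alpha^{k+1}$ minimizes $F^k$. The choices may use any information and need not be computable. Standard, proximal and inexact descent versions of DCA are included.

### 2.2. The scheme $\mathrm{DCA}^k$

Given active pieces $j\le K<l$ at $(x,\alpha)$, define $J(x,\alpha)\in\mathbb R^n$ by $\langle J(x,\alpha),d\rangle=\langle\tilde x,d_j-d_l\rangle$. Set

$$\nabla F(\alpha):=\frac2m\sum_i p_i(\alpha)J(x_i,\alpha).$$

This is the gradient when no ties occur. Our results hold for every choice of active pieces.

At $\alpha=\alpha^k$, with $j,l$ the pieces chosen at $x_i$, consider the following functions of $d$:

$$u_i=g(x_i,\alpha+d)-\langle\tilde x_i,\alpha_j+d_j\rangle,\qquad v_i=h(x_i,\alpha+d)-\langle\tilde x_i,\alpha_l+d_l\rangle,$$

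$$\delta_i=\langle J(x_i,\alpha),d\rangle,\qquad w_i=p_i(\alpha)+\delta_i.$$

Then $u_i,v_i$ are nonnegative and convex, and $p_i(\alpha+d)=w_i+u_i-v_i$. Up to the normalization $1/m$, $\mathrm{DCA}^k$ [1, Algorithm 2] takes exact steps with $\beta^k=\nabla F(\alpha)$ and

$$G^k=\frac2m\sum_i\big\{(u_i+[w_i]_+)^2+(v_i+[w_i]_-)^2\big\},\qquad H^k=\frac1m\sum_i(u_i+v_i+|w_i|)^2.$$

Expanding the squares, its majorant is

$$\widehat F(\alpha+d)=F(\alpha)+\langle\nabla F(\alpha),d\rangle+\frac1m\sum_i\big(2\delta_i^2+4u_i[w_i]_++4v_i[w_i]_-+2u_i^2+2v_i^2\big).\tag{2}$$

### 2.3. A condition shared by all decompositions

Fix $\alpha$ and $d$. We call $(i,t)$, with $0<t<1$, a *simple crossing* if the following holds at $(x_i,\alpha+td)$. One maximum has exactly two active pieces $j,l$, with $\langle\tilde x_i,d_j-d_l\rangle\ne0$, and the other has exactly one. The *weight* of the crossing is

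$$\kappa_i(t)=\frac2m\,[p_i(\alpha+td)]_\mp\,|\langle\tilde x_i,d_j-d_l\rangle|,$$

with $[\cdot]_-$ if $j,l\le K$ and $[\cdot]_+$ otherwise. It is the positive part of the drop in the slope of $p_i^2/m$ at time $t$.

Let $\Gamma(\alpha,d)$ be the total weight of the simple crossings. Let $F'_-(\alpha,d)$ be the left derivative of $t\mapsto F(\alpha+td)$ at $t=1$. The next lemma builds on the classical description of univariate DC functions by the Jordan decomposition of their derivative.

**Lemma 1.** *Assume that the $x_i$ are distinct.*

*i) If $\alpha\to\alpha+d$ is a DC step, then $F\le F(\alpha)$ on $[\alpha,\alpha+d]$ and, summing over simple crossings,*

$$F(\alpha)-F(\alpha+d)\ge\sum(1-t)\kappa_i(t).$$

*ii) If the step is exact, then $F'_-(\alpha,d)+\Gamma(\alpha,d)\le0$.*

*iii) For each $\alpha$ and almost every $d$, strict inequality in ii) implies that $\alpha\to\alpha+d$ is an exact DC step.*

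*Proof.* Let $\mathcal Z$ be the family of hyperplanes $\{\alpha:\langle\tilde x_i,\alpha_j-\alpha_l\rangle=0\}$, indexed by data points and pairs. They are distinct, and $F$ is a convex quadratic on each cell of their arrangement.

Let $F=G-H$ be any DC decomposition and put $\varphi(t)=H(\alpha+td)$. We claim that the measure $\varphi''$ on $(0,1)$ dominates the sum of the point masses $\kappa_i(t)$ placed at the times of the simple crossings.

Suppose first that no point of the open segment lies on two members of $\mathcal Z$. At a simple crossing $(i,t)$ of positive weight, the other terms of $F$ are differentiable, so the slope of $F$ drops by $\kappa_i(t)$. Since $F+H$ is convex, the slope of $H$ rises by at least this amount.

In general, approximate the segment by such segments, which are dense. Each simple crossing persists, its time and weight converge, and $\varphi$ converges uniformly. The claim passes to the limit as an inequality of distributions.

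i) The majorant equals $F+H-H(\alpha)-\langle\beta,\cdot-\alpha\rangle\ge F$. It is convex and at most $F(\alpha)$ at both endpoints, which gives the first assertion. Since $\langle\beta,d\rangle\le\varphi'(0+)$,

$$F(\alpha)-F(\alpha+d)\ge\varphi(1)-\varphi(0)-\varphi'(0+)=\int_{(0,1)}(1-t)\,\varphi''(dt).$$

Now apply the claim.

ii) The left derivative of the majorant at $t=1$ is nonpositive. It equals $F'_-(\alpha,d)+\varphi'(1-)-\langle\beta,d\rangle$, which is at least $F'_-(\alpha,d)+\Gamma(\alpha,d)$.

iii) See Appendix A. □

## 3. Bounds for noisy piecewise-linear fitting

Local guarantees under noise are known for methods other than DCA. Ghosh et al. [9] prove geometric convergence of alternating minimization for a single maximum. For differences of maxima, Kanj and Lee [10] prove that a block gradient method converges linearly to the statistical accuracy, at a rate independent of the noise. Our MM bound is a variant of such gradient results, included to show that convex majorization is not itself the obstacle. A different MM method for (1), aimed at directional stationarity, is due to Cui, Pang and Sen [11].

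The slowdown below resembles that of the EM algorithm when much information is missing [12]. As in [13], we compare the sample objective with its population counterpart.

### 3.1. Problem formulation

Let $y_i=f(x_i,\alpha^*)+\sigma\xi_i$, with $\sigma\ge1$ and $K+M\ge3$. We assume the following.

**(A1)** The probability density $q$ is positive and Lipschitz on a full-dimensional convex polytope $\Omega\subset\mathbb R^p$, and zero elsewhere. We write $\mathbb E$ for expectation over $x\sim q$.

**(A2)** For $\alpha^*$, each piece is the only active piece of its maximum at some point of $\Omega$. The hyperplanes $Z_{jl}=\{x:\langle\tilde x,\alpha_j^*-\alpha_l^*\rangle=0\}$ of different pairs are distinct.

**(A3)** The $x_i\in\Omega$ are distinct, and there are $\mu,\varepsilon>0$ with

$$\Big|\frac1m\sum_i\psi(x_i)-\mathbb E\psi\Big|\le\varepsilon,\qquad\Big|\frac1m\sum_i[\xi_i]_\pm\psi(x_i)-\frac\mu2\,\mathbb E\psi\Big|\le\varepsilon\tag{3}$$

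for all $\psi=\pi\mathbb 1_P$. Here $\pi$ is a monomial of degree at most two, and $P$ is a polyhedron given by at most $2(K+M+p)$ strict or weak inequalities.

Section 4 shows that random samples satisfy (A3) with high probability, with $\varepsilon$ of order $m^{-1/2}$. The present section is deterministic. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $K,M,\Omega,q,\alpha^*,\mu$, and may change between occurrences.

We measure errors by

$$(d,d')=\mathbb E\big[\langle J(x,\alpha^*),d\rangle\langle J(x,\alpha^*),d'\rangle\big],\qquad\|d\|^2=(d,d),\qquad\mathcal B(r)=\{\alpha:\|\alpha-\alpha^*\|\le r\}.$$

The kernel of this seminorm consists of the vectors with all blocks equal, which leave $f$ unchanged. Indeed, if $\|d\|=0$, the two pieces active on any cell of the arrangement $\{Z_{jl}\}$ in $\Omega$ have equal blocks. By (A2), neighboring cells share an active piece, and every piece is active on some cell. Consequently $\|d\|$ is equivalent to $\max_{j,l}|d_j-d_l|$.

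Each $Z_{jl}$ meets the interior of $\Omega$, by (A2). Fix a small constant $\rho>0$ such that $|a_j-a_l|\ge c$ on $\mathcal B(\rho)$ for all pairs. For $\alpha\in\mathcal B(\rho)$ and any $d$, we have three elementary facts.

(a) On $\Omega$, both $f(x,\alpha+d)-f(x,\alpha)$ and $\langle J(x,\alpha),d\rangle$ are $O(\|d\|)$. So are $u_i$ and $v_i$.

(b) Let $T(\alpha,s)$ be the set where $|\langle\tilde x,\alpha_j-\alpha_l\rangle|\le s$ for some pair. It has probability $O(s)$, so

$$\frac1m\sum_{x_i\in T(\alpha,s)}(1+|\xi_i|)=O(s+\varepsilon).$$

Outside $T(\alpha,C\|d\|)$, the active pieces are unique and constant along $[\alpha,\alpha+d]$, and $u_i=v_i=0$.

(c) Let $|\psi|\le A$ on $\Omega$. Suppose that $\psi$ is a polynomial of degree at most two, with coefficients bounded by $A$, on each polyhedron where the active pieces for $\alpha$ and $\alpha^*$ are unique and prescribed. Then (3) holds for $\psi$ with error $O(A\varepsilon)$. The points with ties are covered by (b) with $s=0$.

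Finally, fix a sufficiently small constant $\tau\le\rho/2$. We call a radius $r$ *admissible* if

$$\sigma\varepsilon/\tau\le r\le\tau.$$

For random data, the lower end has the usual order $\sigma/\sqrt m$ of the statistical error.

**Lemma 2.** *Let $R\le\rho$, $\alpha\in\mathcal B(R)$ and $e=\alpha-\alpha^*$. For every $d$,*

$$\langle\nabla F(\alpha),d\rangle=2(e,d)+O\big((R^2+\sigma\varepsilon)\|d\|\big),\qquad\frac1m\sum_i\delta_i^2=\|d\|^2+O\big((R+\varepsilon)\|d\|^2\big).\tag{4}$$

*If also $\alpha+d\in\mathcal B(R)$, then*

$$F(\alpha+d)-F(\alpha)=2(e,d)+\|d\|^2+O\big((R^2+\sigma\varepsilon)\|d\|\big).\tag{5}$$

*Let $r$ be admissible. A continuous path from a point of $\mathcal B(r)$, along which $F$ never exceeds its initial value, stays in $\mathcal B(2r)$ and lowers $F$ by at most $2r^2$.*

*Proof.* Put $\Delta=f(\cdot,\alpha)-f(\cdot,\alpha^*)$, so that $p_i(\alpha)=\Delta(x_i)-\sigma\xi_i$. By (c) and $\xi_i=[\xi_i]_+-[\xi_i]_-$,

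$$\langle\nabla F(\alpha),d\rangle=2\,\mathbb E\big[\Delta(x)\langle J(x,\alpha),d\rangle\big]+O(\sigma\varepsilon\|d\|).$$

Outside $T(\alpha^*,CR)$ we have $J(x,\alpha)=J(x,\alpha^*)$ and $\Delta(x)=\langle J(x,\alpha^*),e\rangle$. By (a) and (b), this set contributes $O(R^2\|d\|)$. This proves the first estimate in (4), and the second follows in the same way. Integrating the first along the segment gives (5).

For small $\tau$, (5) gives $|F(\alpha)-F(\alpha^*)-\|e\|^2|\le r^2/2$ on $\mathcal B(2r)$. Hence $F-F(\alpha^*)$ is at most $3r^2/2$ on $\mathcal B(r)$, at least $7r^2/2$ on the boundary of $\mathcal B(2r)$, and at least $-r^2/2$ inside. The last assertion follows. □

For small $\tau$, (4) and (5) also give, whenever $\sigma\varepsilon/\tau\le\|e\|\le2\tau$,

$$\langle\nabla F(\alpha),e\rangle\ge\tfrac32\|e\|^2,\qquad\tfrac12\|e\|^2\le F(\alpha)-F(\alpha^*)\le2\|e\|^2.\tag{6}$$

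### 3.2. A lower bound for all successive DC decompositions

Let $Y_{jl}\subset\Omega$ be the set where both pieces of a pair are active for $\alpha^*$. The pair is *adjacent* if $Y_{jl}$ has dimension $p-1$. Adjacent pairs exist because $K+M\ge3$. Fix one, and record the position of its boundary by

$$\nu(\alpha)=\frac{\alpha_j-\alpha_l}{|\alpha_j-\alpha_l|}.$$

This map is Lipschitz on $\mathcal B(\rho)$ with respect to $\|\cdot\|$.

**Theorem 1.** *Lower bound for the general scheme*

*Assume (A1)–(A3), and let $r=\|\alpha^0-\alpha^*\|$ be admissible. Every sequence of DC steps from $\alpha^0$ has the following properties.*

*i) For all $N$, $|\nu(\alpha^N)-\nu(\alpha^0)|\le Cr\sqrt{N/\sigma}$.*

*ii) If $|\nu(\alpha^0)-\nu(\alpha^*)|\ge\gamma r$ with $\gamma>0$, then for all $N\le c\gamma^2\sigma$,*

$$|\nu(\alpha^N)-\nu(\alpha^*)|\ge\gamma r/2,\qquad\|\alpha^N-\alpha^*\|\ge c\gamma r.$$

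*If moreover $\gamma r\ge C\sigma\varepsilon$, then $F(\alpha^N)-\inf F\ge c\gamma^2r^2$ for these $N$.*

*Proof.* i) By Lemmas 1 and 2, the polygonal path of the iterates stays in $\mathcal B(2r)$, and $F$ decreases by at most $2r^2$. We show that each step $\alpha\to\alpha'=\alpha+d$, with $\theta=|\nu(\alpha')-\nu(\alpha)|$, satisfies

$$F(\alpha)-F(\alpha')\ge c\sigma\theta^2-C\sigma\varepsilon\theta.\tag{7}$$

We may assume $\theta>0$. We treat $j,l\le K$; the other case exchanges $[\cdot]_+$ and $[\cdot]_-$.

Choose a point of $Y_{jl}$ that is interior to $\Omega$ and lies on no other hyperplane of (A2). Take orthonormal coordinates $(x',z)$ centered there, with $Z_{jl}=\{z=0\}$. After decreasing $\rho$, there is a fixed cube $U\times[-s,s]\subset\Omega$ on which the following holds for all $\alpha\in\mathcal B(\rho)$. Only $j,l$ can be active in $g$, exactly one piece is active in $h$, and

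$$\langle\tilde x,\alpha_j-\alpha_l\rangle=\chi_\alpha\,(z-\phi_\alpha(x')).$$

Here $\phi_\alpha$ is affine with $|\phi_\alpha|<s$ on $U$, and $\chi_\alpha\ge c$ for a suitable orientation of $z$.

The vector $\nu(\alpha)$ is a Lipschitz function of the coefficients of $\phi_\alpha$. Therefore $\max_U|\phi_{\alpha'}-\phi_\alpha|\ge c\theta$. This difference is affine, so it has constant sign and absolute value at least $c\theta$ on a subcube $U'$ of fixed size. For $p=1$, both $U$ and $U'$ are a point.

Let $W$ be the set where $x'\in U'$ and $z$ lies strictly between $\phi_\alpha(x')$ and $(\phi_\alpha(x')+\phi_{\alpha'}(x'))/2$. It is a polyhedron given by $2p$ inequalities, with probability at least $c\theta$.

For $x_i\in W$, the difference of the pieces $j$ and $l$ changes sign during the step. This gives a simple crossing $(i,t)$ with

$$(1-t)|\langle\tilde x_i,d_j-d_l\rangle|=|\langle\tilde x_i,\alpha'_j-\alpha'_l\rangle|\ge c\theta,\qquad[p_i(\alpha+td)]_-\ge\sigma[\xi_i]_+-Cr.$$

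Lemma 1 i) and (3) now yield

$$F(\alpha)-F(\alpha')\ge\frac{c\theta}m\sum_{x_i\in W}\big(\sigma[\xi_i]_+-Cr\big)\ge c\theta\Big[\Big(\frac{\sigma\mu}2-Cr\Big)\mathbb E\mathbb 1_W-C\sigma\varepsilon\Big].$$

Since $\sigma\ge1$ and $r\le\tau$, this proves (7).

Let $\Theta$ be the sum of the values of $\theta$ over $N$ steps. Summing (7) and using the Cauchy–Schwarz inequality gives $c\sigma\Theta^2/N\le2r^2+C\sigma\varepsilon\Theta$. As $\sigma\varepsilon\le r$,

$$\Theta\le Cr\sqrt{N/\sigma}+C\varepsilon N\le Cr\big(\sqrt{N/\sigma}+N/\sigma\big).$$

This proves i) for $N\le\sigma$. For $N>\sigma$, it suffices that both points lie in $\mathcal B(2r)$.

ii) The first two bounds follow from i), the triangle inequality and the Lipschitz continuity of $\nu$. The last follows from (6) and $\inf F\le F(\alpha^*)$. □

### 3.3. Matching upper bounds

For comparison, consider the MM scheme that minimizes, at $\alpha=\alpha^k$, the convex function

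$$\Phi(\alpha+d)=F(\alpha)+\langle\nabla F(\alpha),d\rangle+L\big(|d|^2+\sigma\varepsilon|d|\big).\tag{8}$$

It moves along $-\nabla F(\alpha)$ by the distance $[\,|\nabla F(\alpha)|-L\sigma\varepsilon]_+/(2L)$.

**Theorem 2.** *Upper bounds*

*Assume (A1)–(A3), and let $r=\|\alpha^0-\alpha^*\|$ be admissible.*

*i) $\mathrm{DCA}^k$ satisfies $\|\alpha^k-\alpha^*\|\le2\max\{r\exp(-ck/\sigma),\ \sigma\varepsilon/\tau\}$.*

*ii) For a suitable constant $L$, the function (8) majorizes $F$ on $\mathbb R^n$ whenever $\alpha\in\mathcal B(\rho)$. The MM scheme satisfies $\|\alpha^k-\alpha^*\|\le2\max\{r\exp(-ck),\ \sigma\varepsilon/\tau\}$.*

*iii) Some sequence of at most $C\sigma$ DC steps, not necessarily exact and chosen with knowledge of $\alpha^*$, leads from $\alpha^0$ into $\mathcal B(2\sigma\varepsilon)$.*

*Proof.* i) For $\alpha\in\mathcal B(\rho)$ and $\|d\|\le1$, we have $|w_i|\le\sigma|\xi_i|+C$. Hence (2), (a) and (b) give

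$$\widehat F(\alpha+d)-F(\alpha)\le\langle\nabla F(\alpha),d\rangle+C\sigma\|d\|(\|d\|+\varepsilon).\tag{9}$$

The iterates stay in $\mathcal B(2r)$. Let $e=\alpha^k-\alpha^*$ and suppose $\|e\|\ge\sigma\varepsilon/\tau$. For $d=-se$ with $0<s\le1$, (6) bounds the right side of (9) by $(-s+C\sigma s^2)\|e\|^2$, provided $\tau$ is small. Taking $s=c/\sigma$ and using (6) again,

$$F(\alpha^{k+1})-F(\alpha^*)\le(1-c/\sigma)\big(F(\alpha^k)-F(\alpha^*)\big).$$

Together with (6), this proves the bound until an iterate enters $\mathcal B(\sigma\varepsilon/\tau)$. By Lemma 2, all later iterates lie in $\mathcal B(2\sigma\varepsilon/\tau)$.

ii) For any $d$, with $\Delta$ as in Lemma 2,

$$F(\alpha+d)-F(\alpha)-\langle\nabla F(\alpha),d\rangle=\frac1m\sum_i\Big[(\delta_i+u_i-v_i)^2+2\Delta(x_i)(u_i-v_i)-2\sigma\xi_i(u_i-v_i)\Big].$$

By (a) and (b), the first two terms contribute $O(\|d\|^2+\varepsilon\|d\|)$. For the third, write

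$$u_i-v_i=\int_0^1\langle J(x_i,\alpha+td),d\rangle\,dt-\delta_i,$$

choosing the active pieces of least index in the integral. For each $t$, the integrand is affine in $x_i$, with coefficients $O(\|d\|)$, on each of at most $KM$ polyhedra that partition $\mathbb R^p$ and are allowed in (A3). By (3) and (c), the third term contributes $O(\sigma\varepsilon\|d\|)$. Since $\|d\|\le C|d|$, (8) is a majorant for a large constant $L$.

Now repeat the argument of i) with $d=-se^\perp$, where $e^\perp$ is the component of $e$ orthogonal to the kernel. We have $|e^\perp|\le C\|e\|$ and $\langle\nabla F,e^\perp\rangle=\langle\nabla F,e\rangle$. Thus $\Phi(\alpha+d)-F(\alpha)\le(-s+Cs^2)\|e\|^2$, and $s$ can be a constant.

iii) Let $\mathbf 1$ be the direction that adds one to $b_1,\dots,b_K$. It adds one to $f$, so $\|\mathbf 1\|=1$. We work modulo the kernel. Choose $e_1=(\alpha^0-\alpha^*)/r$ and $e_2$, orthonormal for $(\cdot,\cdot)$, such that the spiral

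$$e(t)=r\exp(-t)(e_1\cos t+e_2\sin t)$$

reaches a multiple of $\mathbf 1$ at a time $t_1\le\pi$.

A chord $d=e(t+s)-e(t)$ of this arc, with $s\le1$, satisfies $(e(t),d)\le-csr^2$ and $\|d\|\le2sr$. By (4) and (9), it is a DC step if $s\le c/\sigma$. So $O(\sigma)$ steps lead to a point $\alpha=\alpha^*+b\mathbf 1$.

Let $\bar\xi$ be the mean of the $\xi_i$ and take $d=-(b-\sigma\bar\xi)\mathbf 1$. Then $u_i=v_i=0$, and (2) gives $\widehat F(\alpha+d)=F(\alpha)$. This DC step ends at $\alpha^*+\sigma\bar\xi\mathbf 1$, and $|\bar\xi|\le2\varepsilon$ by (3). □

Thus, for fixed $\gamma$, the least number of DC steps is of exact order $\sigma$ for every target radius between $2\sigma\varepsilon$ and $c\gamma r$. For a target radius $r'\ge2\sigma\varepsilon/\tau$ in this range, $\mathrm{DCA}^k$ is optimal up to a factor $O(\log(2r/r'))$.

### 3.4. One iteration: the factor two

Define the positive semidefinite form

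$$B(d,d')=\sum_{\{j,l\}\text{ adjacent}}\int_{Y_{jl}}\frac{\langle\tilde x,d_j-d_l\rangle\langle\tilde x,d'_j-d'_l\rangle}{|a_j^*-a_l^*|}\,q(x)\,d\mathcal H^{p-1}(x),$$

where $\mathcal H^{p-1}$ is surface measure. Split it as $B=B_g+B_h$ according to the maximum containing the pair. Similar boundary integrals occur in Pollard's analysis of $k$-means [14].

For parameters in $\mathcal B(R)$, a pair can tie at $x\in\Omega$ only if $\operatorname{dist}(x,Z_{jl})\le C_1R$. Let $X$ be the set of points within $3C_1R$ of two hyperplanes among the $Z_{jl}$ and the facet hyperplanes of $\Omega$. These hyperplanes are distinct, so $X$ has volume $O(R^2)$ in a fixed neighborhood of $\Omega$. By (3),

$$\frac1m\sum_{x_i\in X}(1+|\xi_i|)=O(R^2+\varepsilon).\tag{10}$$

**Lemma 3.** *Let $R\le\rho$ and $\alpha,\alpha'\in\mathcal B(R)$. Let $j_i,j_i'$ be active pieces of $g$ at $x_i$ for $\alpha,\alpha'$, respectively. For every $d$,*

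$$\frac1m\sum_i[\xi_i]_\pm\langle\tilde x_i,d_{j_i'}-d_{j_i}\rangle=\frac\mu2B_g(\alpha'-\alpha,d)+O\big((R^2+\varepsilon)\|d\|\big).$$

*The same holds for $h$ and $B_h$.*

*Proof.* By subtraction, assume $\alpha=\alpha^*$ and $\alpha'=\alpha^*+e$. Let $j(x),j'(x)$ be the corresponding active pieces. By (c), it suffices to show

$$\mathbb E\langle\tilde x,d_{j'(x)}-d_{j(x)}\rangle=B_g(e,d)+O(R^2\|d\|).$$

The set $X$ contributes only to the error.

Take $x\notin X$ within $C_1R$ of $Z_{jl}$. Write $x=x_0+s\mathbf n$, where $x_0\in Z_{jl}$ and $\mathbf n$ is the unit vector along $a_j^*-a_l^*$. The points $x$ and $x_0$ lie strictly on the same side of every other hyperplane defining $X$, and no other pair ties at $x$. Hence, up to a null set, $x$ is a point of $\Omega$ where the active piece switches between $j$ and $l$ exactly when the pair is adjacent, $x_0\in Y_{jl}$, and $s$ lies between $0$ and the new boundary position

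$$s(x_0)=-\frac{\langle\tilde x_0,e_j-e_l\rangle}{|a_j^*-a_l^*|}+O(R^2).$$

The switch is from $l$ to $j$ if $s(x_0)<0$, and from $j$ to $l$ otherwise. On this layer,

$$q(x)\langle\tilde x,d_j-d_l\rangle=q(x_0)\langle\tilde x_0,d_j-d_l\rangle+O(R\|d\|).$$

Integrating over $s$ and $x_0$, and summing over the pairs, gives the assertion. □

Fix $\alpha$, and put $e=\alpha-\alpha^*$ and $r=\|e\|>0$. The form

$$S(d,d')=2(d,d')+\sigma\mu B(d,d'),\qquad|d|_S^2=S(d,d),$$

satisfies $2\|d\|^2\le|d|_S^2\le C\sigma\|d\|^2$. Let $\bar d$ solve $S(\bar d,\cdot)=-(e,\cdot)$, and define

$$\mathcal E(s)=\{d:|d-\bar d|_S\le s|\bar d|_S\}.$$

Modulo the kernel, these are ellipsoids with center $\bar d$. The boundary of $\mathcal E(1)$ passes through $0$.

**Theorem 3.** *One-step optimality of $\mathrm{DCA}^k$*

*Assume (A1)–(A3). Let $0<\eta<1$, and suppose $\omega:=\sigma^2(r+\sigma\varepsilon/r)\le c\eta^2$. Let $\alpha\to\alpha+\hat d$ be a step of $\mathrm{DCA}^k$.*

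*i) Every exact DC step $\alpha\to\alpha+d$ has $d\in\mathcal E(1+\eta)$. Almost every $d\in\mathcal E(1-\eta)$ gives an exact DC step.*

*ii) $\hat d\in\mathcal E(\eta)$.*

*iii) Every exact DC step satisfies*

$$F(\alpha)-F(\alpha+d)\le(2+\eta)\big[F(\alpha)-F(\alpha+\hat d)\big].$$

*iv) For every such $r$, there are a point $\alpha$ with $\|\alpha-\alpha^*\|=r$ and an exact DC step for which the ratio of these two decreases is at least $2-\eta-C/\sigma$.*

For fixed $\sigma$ and $\eta$, the hypothesis holds for all $r$ between a large multiple of $\varepsilon$ and a small constant.

*Proof.* For small $c$, the radius $r$ is admissible. Put $\lambda=|\bar d|_S^2$ and

$$Q(d)=2(e,d)+|d|_S^2=|d-\bar d|_S^2-\lambda,\qquad D(d)=-2(e,d)-\|d\|^2\ge-Q(d).$$

From $r^2=-S(\bar d,e)\le\sqrt{C\sigma\lambda}\,r$ we obtain $\lambda\ge cr^2/\sigma$. Thus errors of order $\sigma r(r^2+\varepsilon)$ are $O(\omega\lambda)$. We claim that, for $\alpha+d\in\mathcal B(2r)$,

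$$F(\alpha)-F(\alpha+d)=D(d)+O(\omega\lambda),\tag{11}$$

$$\widehat F(\alpha+d)-F(\alpha)=Q(d)+O(\omega\lambda),\tag{12}$$

$$F'_-(\alpha,d)+\Gamma(\alpha,d)=Q(d)+O(\omega\lambda).\tag{13}$$

Estimate (11) is (5).

For (12), write $u_i=\int_0^1\langle\tilde x_i,d_{j_i(t)}-d_{j_i}\rangle\,dt$, where $j_i(t)$ is active at $\alpha+td$ and $j_i$ is the piece chosen by the algorithm. Lemma 3 gives

$$\frac1m\sum_i[\xi_i]_-u_i=\frac\mu4B_g(d,d)+O\big(r(r^2+\varepsilon)\big),$$

and likewise for $[\xi_i]_+v_i$ and $B_h$. Moreover $[w_i]_\pm=\sigma[\xi_i]_\mp+O(r)$. By (a) and (b), $u_i+v_i$ is $O(r)$ and has mean $O(r^2)$. Substituting these facts and (4) into (2) proves (12).

For (13), choose at each endpoint pieces that remain active just inside the segment. Then (4) gives $F'_-(\alpha,d)=2(e+d,d)+O(\omega\lambda)$. Let $V_i^g=\langle\tilde x_i,d_{j_i'}-d_{j_i}\rangle$ be the total increase in the slope of $g(x_i,\cdot)$ along the segment, and define $V_i^h$ similarly. Both are nonnegative, are $O(r)$, and have mean $O(r^2)$.

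Take $R=2r$ in the definition of $X$. For $x_i\notin X$, at most one of these slopes changes, and it does so at a single simple crossing. The contribution of $x_i$ to $\Gamma$ is therefore

$$\frac2m\Big\{\big(\sigma[\xi_i]_++O(r)\big)V_i^g+\big(\sigma[\xi_i]_-+O(r)\big)V_i^h\Big\}.$$

For $x_i\in X$, both this expression and the true contribution are $O(\sigma r(1+|\xi_i|)/m)$. By (10) and Lemma 3, $\Gamma(\alpha,d)=\sigma\mu B(d,d)+O(\omega\lambda)$. This proves (13).

These estimates apply to every DC step, by Lemma 2. They also apply on $\mathcal E(1)$, since $\|e+d\|^2=r^2-D(d)\le r^2+Q(d)$.

i) Lemma 1 ii) and (13) give $Q(d)\le C\omega\lambda$ for exact steps. Conversely, $Q\le-\eta\lambda$ on $\mathcal E(1-\eta)$. There (13) is negative, and Lemma 1 iii) applies.

ii) The inequality $\widehat F(\alpha+\hat d)\le\widehat F(\alpha+\bar d)$ and (12) give $|\hat d-\bar d|_S^2\le C\omega\lambda$.

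iii) We have $D(d)=2S(\bar d,d)-\|d\|^2$, so $3\lambda/2\le D(\bar d)\le2\lambda$. By (11) and the estimate in ii),

$$F(\alpha)-F(\alpha+\hat d)=D(\bar d)+O(\sqrt\omega\,\lambda).\tag{14}$$

For an exact step $d$, consider its reflection $d'=2\bar d-d$, which has $Q(d')=Q(d)$. By concavity of $D$,

$$D(d)\le2D(\bar d)-D(d')\le2D(\bar d)+Q(d)\le2D(\bar d)+C\omega\lambda.$$

With (11) and (14), the ratio of the decreases is at most $2+O(\sqrt\omega)$.

iv) Fix $d_0$ with $B(d_0,d_0)>0$, for instance a change of $b_j$ alone for a piece $j$ of an adjacent pair. Choose $e$ with $\|e\|=r$ such that $(e,\cdot)$ is a negative multiple of $S(d_0,\cdot)$. Then $\bar d$ can be taken to be a multiple of $d_0$, so $\|\bar d\|^2\le C\lambda/\sigma$.

By (13) and Lemma 1 iii), there are exact steps arbitrarily close to $(2-\sqrt\omega)\bar d$. By (11), they lower $F$ by at least $(4-C\sqrt\omega-C/\sigma)\lambda$. Comparison with (14) completes the proof. □

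## 4. Random and deterministic datasets

We now verify (A3) in two cases.

*Random data:* Take any model satisfying (A1) and (A2). Let the $(x_i,\xi_i)$ be independent and identically distributed, with $x_i\sim q$ and $\xi_i$ independent of $x_i$, of mean zero and variance one. Let $\mu$ be the expectation of $|\xi_i|$.

We use a standard maximal inequality [15, Section 2.6 and Theorem 2.14.1]. For a square-integrable function $\psi$ and a suitably measurable Vapnik–Chervonenkis (VC) class of sets $P$, the expected supremum of the deviations of the sample means of $\psi\mathbb 1_P$ from their expectations is at most $C\|\psi\|_{L^2}/\sqrt m$. Here $C$ depends only on the VC dimension.

Polyhedra with a bounded number of inequalities form such a class. By Markov's inequality, (A3) holds with probability at least $1-\zeta$ for $\varepsilon=C/(\zeta\sqrt m)$. On this one event, the theorems hold for all the decompositions and starting points they cover.

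*Alternating data:* Let $\Omega=[-1,1]$, $q=1/2$, $(K,M)=(2,1)$ and

$$x_i=-1+2i/m,\qquad y_i=|x_i|+\sigma(-1)^i.$$

The sums in (3) are Riemann sums of polynomials over intervals. Hence (A3) holds with $\mu=1$ and $\varepsilon=C/m$.

**Corollary 1.** *In either case, fix $\alpha^0\in\mathcal B(\tau)$ with $\nu(\alpha^0)\ne\nu(\alpha^*)$. There are $r_1,c_0>0$ such that, for $\sigma=c_0/\varepsilon$ and large $m$, the numbers of iterations needed to enter $\mathcal B(r_1)$ are those in Table 1. The constants may also depend on $\alpha^0$ and $\zeta$.*

Table 1: Iterations needed for the same fixed reduction of the error.

| Method | Random data (probability at least $1-\zeta$) | Alternating data |
|---|---|---|
| Best sequence of DC steps | $\Theta(\sqrt m)$ | $\Theta(m)$ |
| $\mathrm{DCA}^k$ | $\Theta(\sqrt m)$ | $\Theta(m)$ |
| MM scheme (8) | $O(1)$ | $O(1)$ |

*Proof.* Put $r=\|\alpha^0-\alpha^*\|$ and $\gamma=|\nu(\alpha^0)-\nu(\alpha^*)|/r$. Choose $r_1<r$ below the error bound $c\gamma r$ of Theorem 1 ii), and set $c_0=\tau r_1/2$. Then $r$ is admissible and $2\sigma\varepsilon/\tau=r_1$. Apply Theorems 1 and 2. □

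## 5. Conclusions

Near a nondegenerate model with noisy data, the decomposition of Ho, Le Thi and Pham Dinh leaves little room for improvement within DCA. It corrects a misplaced boundary in the optimal order $\sigma$ of iterations. For fixed noise and large samples, its step is asymptotically the center of the set of all exact DC steps, and gives at least half of the best decrease. The dependence on $\sigma$ comes from requiring the gap between the majorant and $F$ to be convex, since the convex majorant (8) avoids it.

The results are local and assume a correctly specified model. They concern decompositions of $F$ in the variable $\alpha$, and do not cover extrapolation or line searches such as those of the boosted DCA [16]. A speed-up of larger order in this setting must leave the general scheme of Section 2.1, and these devices are natural candidates.

## Appendix A.

We prove Lemma 1 iii). The passage from a local to a global decomposition follows an idea of Hartman [17].

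For almost every $d$, the endpoint $\alpha+d$ lies on no member of $\mathcal Z$, and no point of the open segment lies on two. Fix such a $d$ with $F'_-(\alpha,d)+\Gamma(\alpha,d)<0$, and put $I=[\alpha,\alpha+d]$.

Each $Z\in\mathcal Z$ that meets $I$ does so at one time $t_Z\in[0,1)$. Let $z_Z$ be the linear function vanishing on $Z$ with $z_Z(\alpha+td)=t-t_Z$. For $t_Z>0$, let $\kappa_Z$ be the weight of the simple crossing at that time. If there is none, $F$ is smooth there and we put $\kappa_Z=0$. Define

$$H_1=\sum_{t_Z>0}(\kappa_Z+s)[z_Z]_++A\sum_{t_Z=0}[z_Z]_-.$$

For small $s>0$, the derivative of $F+H_1$ at $\alpha+d$ in the direction $d$ is negative.

At points of $Z$ on no other member of $\mathcal Z$, the gradient of $F$ jumps by $\chi\nabla z_Z$ as $z_Z$ becomes positive. The factor $\chi$ is locally bounded. If $t_Z>0$, it is continuous near $\alpha+t_Zd$ and at least $-\kappa_Z$ at that point.

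Hence, for large $A$, all the corresponding factors for $F+H_1$ are nonnegative on a thin, bounded, convex open neighborhood $U$ of $I$. Since $F+H_1$ is convex on each cell, it is convex along almost every line in $U$, and thus on $U$ by continuity. In particular, it decreases along $I$.

Put $H_2=H_1+A'\operatorname{dist}(\cdot,I)$, with $A'$ larger than the Lipschitz constant of $F+H_1$ on $U$. Then $\alpha+d$ minimizes $F+H_2$ on $U$, and $H_2\ge0=H_2(\alpha)$.

Take any global DC decomposition $F=G_0-H_0$, such as the one in Section 2.2, and put

$$H_3=H_0-b+A''\operatorname{dist}(\cdot,I).$$

For large $b$, we have $H_3<H_2$ on $I$. As $H_0$ has an affine minorant and $H_2$ is Lipschitz, a large $A''$ makes $H_3>H_2$ outside a compact subset of $U$.

The function $H=\max\{H_2,H_3\}$ is convex. The function $G=F+H$ is a maximum of two convex functions on $U$, and equals $F+H_3$ outside that compact subset. It is therefore locally convex, hence convex. Since $H=H_2$ near $I$, the point $\alpha$ minimizes $H$ and $\alpha+d$ minimizes $G$. Taking $\beta=0$ gives the required exact DC step. □
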